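\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs,url}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\q}{\mathbf{q}}

\title{A One-Event Privacy Proof for the RACE Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The private RACE sketch summarizes a dataset by an array of noisy hash counts. The main theorem of Coleman and Shrivastava states that this array is $\epsilon$-differentially private. We prove the theorem by exhibiting an event of probability exactly $e^{-\epsilon}$ on which the noise imitates the insertion or deletion of a record. The argument needs two one-line facts about exponential random variables. It uses no density ratios, no composition theorems and no prior result on the Laplace mechanism. We also derive the accompanying error bound from a single application of Markov's inequality.
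\end{abstract}

\section{Introduction}

Many learning tasks depend on a dataset $\D$ only through a kernel sum $f_\D(\q)=\sum_{\x\in\D}k(\x,\q)$. When the records are sensitive, one would like to publish a private summary from which anyone can estimate this sum. Coleman and Shrivastava~\cite{cs} construct such a summary by adding Laplace noise to the RACE sketch, a table in which each record increments one counter per row.

Their main theorem~\cite[Theorem~3]{cs} is that the noisy table is $\epsilon$-differentially private. Their proof passes from a counter to a row and from a row to the table. The shortest earlier argument that we know treats the whole table at once by computing its sensitivity. Both arguments leave the actual comparison of probabilities to the Laplace mechanism theorem, whose standard proof bounds a ratio of densities.

\paragraph{Our Contribution:}
We replace that comparison with one conditioning step. Laplace noise is a difference of two exponential variables, and an exponential variable that is known to exceed $1$ is distributed as $1$ plus a fresh copy of itself. Conditioning the noise is therefore the same as incrementing or decrementing a counter. A record touches $R$ counters, and each condition has probability $e^{-\epsilon/R}$. So, on an event of probability $e^{-\epsilon}$, the sketch of a dataset is distributed exactly as the sketch of its neighbor. The only inequality in the proof is $\Pr[A]\geq\Pr[A\cap G]$. We obtain the theorem for the original algorithm, with the same $\epsilon$, for every sketch size and hash family.

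\section{Background}

A dataset $\D$ is a multiset of $N$ points of $\mathbb{R}^d$. Throughout, $\epsilon>0$ and logarithms are natural.

\subsection{Differential Privacy}

\begin{definition}
\textbf{Differential Privacy}~\cite{dmns,dr} Two datasets are neighbors if one is obtained from the other by inserting a record. A randomized algorithm $\A$ is $\epsilon$-differentially private if
$$\Pr[\A(\D)\in S]\geq e^{-\epsilon}\Pr[\A(\D')\in S]$$
for every ordered pair of neighbors $\D,\D'$ and every measurable set $S$ of outputs.
\end{definition}

This is the notion of neighbor described in the introduction of~\cite{cs}. It is also the one that their theorem requires: if neighbors instead differ by the replacement of a record, the best constant is $2\epsilon$ (Section~\ref{sec:disc}).

\paragraph{Laplace Noise:}
We write $U\sim\mathrm{Exp}(b)$ if $\Pr[U>t]=e^{-t/b}$ for all $t\geq0$. We write $Z\sim\mathrm{Lap}(b)$ if $Z$ is symmetric and $\Pr[Z>t]=\frac12e^{-t/b}$ for all $t\geq0$. Two classical facts hold for independent $U,V\sim\mathrm{Exp}(b)$.
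\begin{itemize}
\item[(E1)] \emph{Conditioning on $U>s$, where $s\geq0$, shifts the law of $U$ by $s$.} Indeed, $\Pr[U>s+t\mid U>s]=e^{-t/b}$ for $t\geq0$.
\item[(E2)] \emph{$U-V\sim\mathrm{Lap}(b)$.} Indeed, $U-V$ is symmetric, and (E1) with $s=V$ gives $\Pr[U>V+t]=e^{-t/b}\Pr[U>V]=\frac12e^{-t/b}$ for $t\geq0$.
\end{itemize}

\subsection{Related Work}

The proof in~\cite{cs} applies the Laplace mechanism to each counter, parallel composition within each row, and sequential composition across rows. The composition steps are known to be unnecessary. For fixed hash functions the table has L1-sensitivity $R$, so the vector Laplace mechanism~\cite{dmns,dr} applies directly. Houssiau et al.~\cite[Section~2.3]{m2m} present RACE this way, and Wagner, Naamad and Mishra~\cite{wnm} use the corresponding calibration for a larger class of sketches. We take this sensitivity argument as our baseline. Table~\ref{table:proofs} lists what each proof needs once its citations are expanded.

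The tools that we use are not new. Facts (E1) and (E2) are textbook material; see~\cite{kkp} for the latter. Exponential noise is known to give one-sided forms of privacy~\cite{osdp,adp}, and the insertion and deletion halves of the definition are considered separately in~\cite{blog}. These are the closest ideas to ours, since each of our two exponential variables handles one half. Shifting the noise to absorb a change in the data is the basis of coupling proofs~\cite{barthe}. Ding et al.~\cite{ding} use memorylessness to show that two private selection mechanisms coincide. We have not seen the conditioning proof below in print, although an argument this short may be folklore.

\begin{table}[t]
\centering
\begin{tabular}{p{0.19\textwidth}|p{0.32\textwidth}|p{0.38\textwidth}}
\toprule
Proof & Privacy results used & Source of the factor $e^{\epsilon}$\\
\midrule
Composition~\cite{cs} & Laplace mechanism, parallel and sequential composition, post-processing for the rounding & Bound a ratio of scalar densities by the triangle inequality, integrate, and compose twice\\
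\midrule
Sensitivity~\cite{dmns,m2m} & Vector Laplace mechanism, post-processing for the rounding & Bound a ratio of joint densities by the triangle inequality and the sensitivity, then integrate\\
\midrule
This work & None & The probability of one event, using (E1) and (E2)\\
\bottomrule
\end{tabular}
\caption{Three proofs that the RACE sketch is private.}
\label{table:proofs}
\end{table}

\subsection{Locality-Sensitive Hashing}

An LSH family $\mathcal{F}$ is a distribution over functions $l:\mathbb{R}^d\to\{1,\dots,W\}$. Its kernel is the collision probability $k(\x,\y)=\Pr[l(\x)=l(\y)]$. We need no further property of $\mathcal{F}$.

\subsection{RACE Sketch}

Draw $l_1,\dots,l_R$ independently from $\mathcal{F}$. The \emph{cells of $\x$} are the $R$ positions $(r,l_r(\x))$ in an $R\times W$ array, one in each row. The RACE sketch~\cite{race} is the array of counts
$$C_\D[r,w]=\#\{\x\in\D: l_r(\x)=w\}.$$
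Inserting $\x$ adds $1$ to each cell of $\x$, deleting $\x$ subtracts $1$, and no other cell changes.

\section{Private Sketches with RACE}

Algorithm~1 of~\cite{cs} draws an array $Z$ of i.i.d.\ $\mathrm{Lap}(R/\epsilon)$ variables, independently of the hash functions, and returns
\begin{equation}
\label{eq:alg}
\A(\D)=\lfloor C_\D+Z\rfloor,
\end{equation}
where the floor is taken in each entry. We state the guarantees here and prove them in the Appendix.

\subsection{Privacy}

The following is the main theorem of~\cite{cs}. To prove it, we write $Z=U-V$ and condition either $U$ or $V$ to exceed $1$ in the cells of the record that distinguishes the two datasets.

\begin{theorem}
\label{thm:priv}
For all positive integers $R,W$ and every LSH family $\mathcal{F}$, the algorithm $\A$ in~\eqref{eq:alg} is $\epsilon$-differentially private. This remains true if the hash functions are also released or the floor is omitted.
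\end{theorem}

\subsection{Utility}

For completeness, we also prove the error bound~\cite[Theorem~4]{cs}, which plays no part in Theorem~\ref{thm:priv}. As in~\cite{cs}, we assume that $g=8\log(1/\delta)$ is a positive integer dividing $R$, and we analyze the counts before rounding. Split the $R$ values $(C_\D+Z)[r,l_r(\q)]$ into $g$ equal groups, and let $\hat f_\D(\q)$ be a median of the group means. Put $\tilde f_\D(\q)=\sum_{\x\in\D}\sqrt{k(\x,\q)}$.

\begin{theorem}
\label{thm:util}
For each query $\q$, with probability at least $1-\delta$,
$$|\hat f_\D(\q)-f_\D(\q)|\leq\left(\frac{\tilde f_\D(\q)^2}{R}+\frac{2R}{\epsilon^2}\right)^{1/2}\sqrt{32\log(1/\delta)}.$$
Using the rounded counts adds at most $1$ to the error.
\end{theorem}

The usual analysis of the median of means combines Chebyshev's inequality with a binomial tail bound~\cite{ams,lm}. We merge the two steps by applying Markov's inequality to a product of quadratics. This is a form of Chernoff's method, and Catoni~\cite{catoni} uses a similar product. Balancing the two terms of the bound gives the rate in~\cite[Corollary~1]{cs}.

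\begin{corollary}
\label{cor:util}
Let $t=\epsilon\tilde f_\D(\q)/\sqrt2$ and $R=\lceil t\rceil$. Suppose that $t\geq1/5$, which is automatic when $R\geq2$. Then the bound in Theorem~\ref{thm:util} is at most
$$16\left(\frac{\tilde f_\D(\q)}{\epsilon}\log(1/\delta)\right)^{1/2}\leq16\left(\frac{N}{\epsilon}\log(1/\delta)\right)^{1/2}.$$
\end{corollary}

\section{Discussion}
\label{sec:disc}

\paragraph{Sharpness:}
A replacement is a deletion followed by an insertion, so Theorem~\ref{thm:priv} bounds its effect by $e^{2\epsilon}$. This factor is attained. Let $\mathcal{F}$ consist of one function $l$ with $l(\x)\neq l(\y)$. Let $S$ be the set of sketches that are positive throughout column $l(\x)$ and negative throughout column $l(\y)$. Then
$$\Pr[\A(\{\x\})\in S]=4^{-R},\qquad \Pr[\A(\{\y\})\in S]=\left(\tfrac12e^{-\epsilon/R}\right)^{2R}=4^{-R}e^{-2\epsilon}.$$
In particular, the constant in Theorem~\ref{thm:priv} cannot be lowered.

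\paragraph{Rounding and Utility:}
Our utility statements make explicit two qualifications that~\cite{cs} omits. First, rounding has a cost. Take $\D$ empty, $g=1$ and $R=4$, and let $\epsilon\to\infty$. The displayed bound in Theorem~\ref{thm:util} tends to $0$, while the mean of the rounded counts is at most $-1/4$ with probability tending to $15/16>e^{-1/8}=\delta$. Second, Corollary~\ref{cor:util} needs some lower bound on $t$. As $\tilde f_\D(\q)\downarrow0$ with $\epsilon$ fixed, its first bound vanishes, but $R=1$ and the noise keeps scale $1/\epsilon$. Neither point affects privacy.

\section{Conclusion}

The RACE sketch is private because its noise imitates the insertion or deletion of any given record with probability $e^{-\epsilon}$. Writing the noise as a difference of exponentials makes this event explicit, and the main theorem follows by discarding the outcomes outside it.

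\section*{Appendix}

We now prove the three statements above. No result from the cited papers is assumed.

\subsection*{Privacy}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Fix the hash functions. By (E2), we may take $Z=U-V$, where all entries of the arrays $U$ and $V$ are independent $\mathrm{Exp}(R/\epsilon)$ variables.

Suppose that $\D'$ is $\D$ with $\x$ inserted. Let $G$ be the event that $U>1$ in all $R$ cells of $\x$, so that
$$\Pr[G]=\left(e^{-\epsilon/R}\right)^R=e^{-\epsilon}.$$
Since $G$ restricts each of these entries separately, all entries remain independent given $G$. By (E1), the only effect of the conditioning is to add $1$ to each cell of $\x$, just as inserting $\x$ does. That is, the law of $C_\D+Z$ given $G$ is the unconditional law of $C_{\D'}+Z$. Hence, for every $S$,
$$\Pr[\A(\D)\in S]\;\geq\;\Pr[G]\,\Pr[\A(\D)\in S\mid G]\;=\;e^{-\epsilon}\Pr[\A(\D')\in S].$$
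If $\D'$ is $\D$ with $\x$ deleted, define $G$ using $V$ in place of $U$. The conditioning then subtracts $1$ from each cell of $\x$, and the same display holds.

Averaging over the hash functions proves the theorem. The floor played no role, and $S$ may depend on the hash functions, which gives the last assertion.
\end{proof}

\subsection*{Utility}

We abbreviate $f=f_\D(\q)$, $\tilde f=\tilde f_\D(\q)$ and $\hat f=\hat f_\D(\q)$.

\begin{proof}[Proof of Theorem~\ref{thm:util}]
We first recover the moment bounds of~\cite{race}. The count $T_r=C_\D[r,l_r(\q)]$ is the number of records that collide with $\q$ under $l_r$, so $\mathbb{E}T_r=f$. The probability that two events both occur is at most the geometric mean of their probabilities, so
$$\mathbb{E}T_r^2=\sum_{\x,\y\in\D}\Pr[l_r(\x)=l_r(\y)=l_r(\q)]\leq\sum_{\x,\y\in\D}\sqrt{k(\x,\q)k(\y,\q)}=\tilde f^2.$$
Given the hash functions, the noise $Z[r,l_r(\q)]$ has mean $0$ and variance $2R^2/\epsilon^2$. The $R$ noisy counts come from independent rows, and each therefore has mean $f$ and variance at most $\tilde f^2+2R^2/\epsilon^2$. The group means $M_1,\dots,M_g$ are independent, with mean $f$ and variance at most
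$$v=g\left(\frac{\tilde f^2}{R}+\frac{2R}{\epsilon^2}\right).$$
Consider the product
$$P=\prod_{j=1}^g\left(2+\frac{(M_j-f)^2}{v}\right),\qquad\text{for which}\quad\mathbb{E}P\leq3^g.$$
If $|\hat f-f|>2\sqrt v$, then $|M_j-f|>2\sqrt v$ for at least half of the groups. Those factors exceed $6$ and the others are at least $2$, so $P\geq12^{g/2}$. By Markov's inequality and $3/4\leq e^{-1/4}$,
$$\Pr\left[|\hat f-f|>2\sqrt v\right]\leq\frac{3^g}{12^{g/2}}=\left(\frac34\right)^{g/2}\leq e^{-g/8}=\delta.$$
Since $4g=32\log(1/\delta)$, the stated bound equals $2\sqrt v$. Rounding moves each count by at most $1$, and so it moves each group mean and their median by at most $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:util}]
We have $R=1$ if $t\leq1$, and $R<2t$ otherwise. In both cases $1\leq R/t\leq5$, so
$$\frac{\tilde f^2}{R}+\frac{2R}{\epsilon^2}=\frac{\sqrt2\,\tilde f}{\epsilon}\left(\frac tR+\frac Rt\right)\leq\frac{26\sqrt2}{5}\cdot\frac{\tilde f}{\epsilon}\leq\frac{8\tilde f}{\epsilon}.$$
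Substitute this into Theorem~\ref{thm:util}. Finally, $\tilde f\leq N$ because $k\leq1$.
\end{proof}

\end{document}
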